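# AUDIT-SGD: Lossless and Bit-Optimal Momentum SGD for Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many bits a network must exchange for decentralized momentum SGD to be statistically indistinguishable from its fully synchronized counterpart. Consider $n$ nodes, $T$ iterations at the usual step size, and smooth non-convex losses in high dimension $d$. Suppose that a small constant fraction of the gradient noise is Gaussian. With streaming data, reproducing the synchronized trajectory costs $\tilde\Theta(d^{3/2}\sqrt{nT})$ bits on a bottleneck link without momentum, and $\tilde\Theta(d^{5/4}\sqrt{nT})$ bits with strong momentum. We also give the tight bound for intermediate momentum coefficients and smaller Gaussian components. The lower bound holds for arbitrary compression, local computation and event-triggering. Finally, if the nodes draw their own samples using shared randomness, then strong momentum reduces the cost to $\tilde O(d\sqrt{nT})$ for large $T$.

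## 1 Introduction

Devices that train a model over a wireless mesh usually have far more computing power than bandwidth. They can save bandwidth by compressing messages, by taking local steps, and by staying silent until a trigger fires. SQuARM-SGD, due to Singh, Data, George and Diggavi [SDGD20], combines all three techniques with Nesterov's momentum. It retains the $O(1/\sqrt{nT})$ rate of synchronized SGD, and its experiments show that momentum improves test accuracy.

Two gaps separate such a guarantee from what a user wants.

(i) Equal convergence rates do not imply equally good models. A bound on the gradient norm does not say which stationary point is found. Large batches and local steps are both known to change that choice [KMN+17, GLHA23].

(ii) The analysis permits momentum, but it does not show that momentum reduces the communication that is *necessary*.

We address both gaps by asking that the saving in communication be *lossless*. The network average of the local models must have the same law as the synchronized run, over the whole trajectory and jointly with the data, up to total variation distance $\varepsilon$. Every bounded statistic of the run, including test accuracy, is then preserved.

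**Our contributions.** Let $\eta$ be the step size, $\beta$ the momentum coefficient and $\sigma$ the noise level. Let $J$ measure how sensitive the law of a stochastic gradient is to the query point. We show that the optimal cost corresponds to one vector exchange every

$$H_*=\max\Big\{1,\ \frac{1-\beta}{\eta\sigma J},\ \frac1{\sqrt{\eta\sigma J}}\Big\}$$

iterations.

- Every lossless protocol must send $\tilde\Omega(dT/H_*)$ bits across any given cut of the network (Theorem 2). This is our main result. It places no span or oracle restriction on the protocol, and silence is free.
- Our algorithm, AUDIT-SGD, attains this bound on every connected graph, with no assumption on data heterogeneity (Theorem 1). The two theorems show that momentum lowers the optimal cost by a factor $d^{1/4}$, while the convergence guarantee is unchanged.
- If the nodes draw their own samples, the run with strong momentum can be reproduced with $\tilde O(d\sqrt{nT})$ bits per link (Theorem 3). Quantized large-batch SGD spends this much merely to match the rate.

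The upper bounds need gradient noise with a regular density, which a small Gaussian perturbation supplies. Theorem 2 shows that the cost rises to $\tilde\Omega(dT)$ as that perturbation shrinks. The results are asymptotic, and we report no experiments.

**Related work.** CHOCO-SGD [KSJ19] and SQuARM-SGD [SDGD20] give rates for compressed decentralized training. Optimal rates under network and compression constraints are studied in [LD21, HCYY22, Tyu26, KAK26]. Their lower bounds concern approximate optimization by restricted classes of algorithms. Momentum is known to improve the guarantees of particular methods with error feedback or local steps [FTR23, CHWY24]. Our separation instead compares optimal costs over all protocols.

Channel simulation gives a compressed message a prescribed error distribution [HLLD24, LCOL24]. Applied to training, it communicates in every iteration. Simulating many low-information rounds at once by rejection sampling is an idea from interactive compression [BBCR13, BM15]. Block proposals also appear in speculative sampling [ABC+25], where the aim is to reduce parallel time.

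Our acceptance rule is the Poisson construction from exact diffusion simulation [BR05], in the form used in [CCDR26]. Sampling terms of a telescoping sum is the debiasing idea of [RG15]. To these we add a dyadic decomposition whose terms a network can evaluate cheaply, and a proof that the resulting number of bits is optimal.

**Paper organization.** Section 2 gives the model and the algorithm, and Section 3 states the results. Section 4 collects preliminaries. Sections 5, 6 and 7 prove the three theorems. Two routine propositions are proved in the appendix.

## 2 Problem Setup and Our Algorithm

The nodes $[n]$, $n\ge2$, form a connected graph, and the objective is $f=\frac1n\sum_if_i$ on $\mathbb R^d$. At iteration $t$, node $i$ receives a sample $\xi_i^t\sim\mathcal D_i$. All samples are independent. The node's stochastic gradient at $x$ is drawn from a positive density $p_i(\cdot\mid x,\xi_i^t)$, which it can sample and evaluate. The main example is *perturbed SGD*:

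$$g=\nabla F_i(x,\xi)+sZ,\qquad Z\sim N(0,I_d),\qquad \nabla F_i(\cdot,\xi)\text{ is }L\text{-Lipschitz}.\tag{1}$$

A bar denotes an average over the nodes. The *reference process* is synchronized Nesterov SGD. It starts from $x^0=v^{-1}=0$, draws $g_i^t\sim p_i(\cdot\mid x^t,\xi_i^t)$ independently, and sets

$$v^t=\beta v^{t-1}+\bar g^t,\qquad x^{t+1}=x^t-\eta(\beta v^t+\bar g^t).\tag{2}$$

A *protocol* runs in time slots. In each slot a node may send one bit to each neighbor or remain silent, and only transmitted bits are counted. Nodes know the graph and the numerical parameters. They may use arbitrary local computation, as well as shared randomness that is independent of the samples. Node $i$ outputs local iterates $x_i^1,\dots,x_i^T$.

**Definition 1 (Losslessness).** A protocol is *$\varepsilon$-lossless* if the joint law of the samples and $(\bar x^t)_{t\le T}$ is within total variation distance $\varepsilon$ of the joint law of the samples and the reference trajectory $(x^t)_{t\le T}$.

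We write $C,c$ for positive absolute constants. The parameters $L,\Delta,\sigma,J$ are defined in Assumptions 1–3 below. Put $\alpha=\eta/(1-\beta)$ and $\bar\sigma=\sigma/\sqrt n$. Throughout we assume

$$\frac1T\le\alpha L\le\frac{1-\beta}8.\tag{3}$$

Up to a constant, the upper bound is the step-size condition of [SDGD20, Theorem 2] for non-convex objectives. Finally, let

$$R=\alpha LT+\frac{\Delta}{\alpha\bar\sigma^2},\qquad S_k=\sum_{j=0}^{k-1}\beta^j,\qquad m_k=\min\Big\{k,\frac1{1-\beta}\Big\}.$$

### 2.1 Our Algorithm: AUDIT-SGD

Each node applies (2) to its own gradients, which gives a local model $x_i^t$ and a local buffer $v_i^t$. By linearity, the averages also obey (2). The task is therefore to draw the gradients as though every node knew $\bar x^t$. The nodes draw a block of gradients at predicted points, and then decide whether to keep the block by checking a few random subintervals.

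**Parameters.** Set

$$\ell=\log\frac{ndTR(2+\alpha\sigma J)}{\varepsilon},\qquad \delta=c\Big(\frac{\varepsilon}{ndT}\Big)^6,\qquad \pi(k)=C_1\ell^{3/2}\eta\sigma J\,k\,m_k,$$

where $C_1$ is a large constant. Let $K$ be the largest power of two not exceeding $1/(8\alpha L)$. Let $H\le K$ be the largest power of two with $\pi(H)\le1/(4\ell)$, or $H=1$ if there is none. Then

$$1/H\le 1/K+C\ell^{5/2}/H_*.\tag{4}$$

**Reading the state.** To *read the state at time $a$*, the nodes round $x_i^a$ and $\alpha v_i^{a-1}$ to a grid. They add the results along a spanning tree, modulo a large number, and broadcast the sum. This yields estimates $\check x^a$ and $\alpha\check v^{a-1}$ of the two averages. Each estimate has error at most $\theta$, unless the average has norm above $M$, which we call an *overflow*. We take

$$\theta=\min\{\eta\bar\sigma,\ \delta/(nTJ)\},\qquad M=2\alpha\bar\sigma T\sqrt{R/\delta}.$$

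A read costs $O(d\ell)$ bits per tree edge, however large the local vectors are. It gives the prediction

$$y^{t|a}=\check x^a-\eta\beta^2S_{t-a}\check v^{a-1},\qquad t\ge a.$$

**The trigger.** Time is divided into epochs $[q,q+K)$. Let $\check u^a=\check x^a-\alpha\beta^2\check v^{a-1}$. Define $\Gamma_0=\sqrt{2L\Delta}$ and, for $q\geq K$,

$$\Gamma_q=\frac{\|\check u^q-\check u^{q-K}\|}{\alpha K}+\alpha L\|\check v^{q-K-1}\|.$$

A large recent change in the model will trigger shorter blocks.

**The audit terms.** Let $I$ be a dyadic time interval with $|I|\ge2$. Let $a_I$ be its first time and $b_I$ the first time of its right half. Define

$$A_I=\sum_{i=1}^n\ \sum_{t\in I,\ t\ge b_I}\log\frac{p_i(g_i^t\mid y^{t|b_I},\xi_i^t)}{p_i(g_i^t\mid y^{t|a_I},\xi_i^t)}.$$

Computing $A_I$ takes two reads and one scalar sum. The scalar sum uses $O(\ell)$ bits per edge and has error at most $\delta/T$ whenever $|A_I|\le1$. Below, $\operatorname{clip}$ is the projection onto $[-1,1]$.

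> **Algorithm 1: AUDIT-SGD**
>
> For $q=0,K,2K,\dots$, read the state at $q$. Let $h$ be the largest power of two not exceeding $\min\{H,\bar\sigma^2/\Gamma_q^2\}$, or $h=1$ if there is none. For each consecutive block $[a,a+h)$ of the epoch:
>
> 1. Read the state at $a$.
> 2. Every node draws $g_i^t\sim p_i(\cdot\mid y^{t|a},\xi_i^t)$ for all $t$ in the block, and updates its local model and buffer.
> 3. For each dyadic interval $I$ in the block with $|I|\ge2$, the root orders an independent $\mathrm{Poisson}(2\pi(|I|))$ number of audits.
> 4. An audit computes $A_I$ and passes with probability $\frac12\big(1+\operatorname{clip}(A_I/\pi(|I|))\big)$.
> 5. If any audit fails, undo the block and return to step 2 with the same samples.
>
> At the end, read the state at $T$.

The last block and its sums are cut off at $T$ if necessary.

**Difference from SQuARM-SGD:** Both algorithms keep local momentum buffers, quantize messages and react to changes in the model. SQuARM-SGD bounds the error caused by stale information. AUDIT-SGD removes that error by rejection, and it aggregates along a tree instead of gossiping.

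## 3 Main Results

### 3.1 An Upper Bound for General Gradient Noise

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Light-Tailed Noise).** For every $x$, if $\xi\sim\mathcal D_i$ and $g\sim p_i(\cdot\mid x,\xi)$, then $\mathbb Eg=\nabla f_i(x)$ and $\mathbb E\exp(\|g-\nabla f_i(x)\|^2/\sigma_i^2)\le e$. Moreover, $\frac1n\sum_i\sigma_i^2\le\sigma^2$.

**Assumption 3 (Regular Densities).** For all $i,\xi,x,x'$ and all $\lambda\ge1$ with $\lambda J\|x-x'\|\le1$,

$$\int p_i(g\mid x',\xi)^\lambda\, p_i(g\mid x,\xi)^{1-\lambda}\,dg\le\exp\big(\lambda^2J^2\|x-x'\|^2\big).$$

**Remark 1.** In (1), the integral equals $\exp\big(\lambda(\lambda-1)\|\nabla F_i(x,\xi)-\nabla F_i(x',\xi)\|^2/2s^2\big)$. Thus $J=L/s$ works for arbitrary data, including finite datasets. No perturbation is needed if the natural noise already has a known density satisfying Assumption 3.

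**Theorem 1.** *Under Assumptions 1–3, AUDIT-SGD is $\varepsilon$-lossless for every $\varepsilon\in(0,1)$. The expected number of bits on each edge of the spanning tree is*

$$O\Big(d\ell\Big(\frac{\ell^{5/2}T}{H_*}+R\Big)\Big).$$

*Each node makes $O(T)$ gradient draws and density evaluations in expectation. No shared randomness is used.*

### 3.2 A Matching Lower Bound for All Protocols

In this subsection and the next we consider perturbed SGD, with $J=L/s$. We write $\Lambda=\sigma/s$. Assumption 2 forces $\Lambda\ge\sqrt d$.

**Theorem 2.** *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\max\{\ell_0,\log(ndT\Lambda)\}$, and suppose that*

$$d\ge\ell^6,\qquad\Lambda\ge100\sqrt d,\qquad\eta L\le1/\ell,\qquad\Delta\ge\alpha\bar\sigma^2.$$

*Consider a protocol that uses at most $e^\ell$ time slots and is $\frac12$-lossless on every instance of (1) satisfying Assumptions 1 and 2. For every cut of the graph, there is such an instance on which the expected number of bits crossing the cut is at least*

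$$\frac{c}{\ell^3}\cdot\frac{dT}{H_*}.$$

*This holds even if every node knows its own loss function and all of its own samples in advance.*

Some bound on the number of slots is needed because the timing of a bit carries information.

### 3.3 Fewer Bits When Nodes Draw Their Own Samples

Theorem 2 treats the samples as a stream that the protocol cannot influence. A node that knows $\mathcal D_i$, for example because it stores its dataset, can instead draw its samples with the help of shared randomness. Definition 1 still requires the samples and the trajectory to have the correct joint law.

**Theorem 3.** *Consider (1) under Assumptions 1 and 2, with $\|\nabla F_i(x,\xi)-\nabla f_i(x)\|\le\sigma$ for all $i,x,\xi$. Let $1-\beta=8\alpha L$, and suppose $1/(\alpha L)\ge C(n\Lambda\ell)^{30}$, with $\ell$ as in Section 2.1. If the nodes draw their own samples, then there is an $\varepsilon$-lossless protocol with*

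$$O(\Lambda^2\ell^4R+nd^2\ell)$$

*expected bits on each edge of a spanning tree.*

We have not optimized the exponent 30. For this protocol we claim neither efficient local computation nor a matching lower bound.

### 3.4 Effects of parameters on communication

Take $\eta=(1-\beta)\sqrt{n/T}$, as in [SDGD20], and treat $L,\Delta,\sigma$ as constants. Then $R=\Theta(\sqrt{nT})$, and the reference process converges at rate $O(1/\sqrt{nT})$ for every $\beta$ allowed by (3). Under the hypotheses of Theorem 2, the optimal cost with streaming samples is

$$\tilde\Theta\Big(d\cdot\min\Big\{T,\ \ \Lambda\sqrt{nT},\ \ \sqrt{(1-\beta)\Lambda}\;n^{1/4}T^{3/4}\Big\}\Big)$$

bits on the busiest link of any bounded-degree graph.

For a graph of edge connectivity $k$, divide this expression by $k$. The lower bound follows by applying Theorem 2 to a minimum cut. For the upper bound, choose at random among $\max\{1,\lfloor k/2\rfloor\}$ edge-disjoint spanning trees, which exist by [NW61].

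Suppose the perturbation has a small constant fraction of the noise power, so that $\Lambda=\Theta(\sqrt d)$. For $T\ge nd$ we obtain:

| Samples | Momentum | Bits on the busiest link |
|---|---|---|
| Streaming | $\beta=0$ | $\tilde\Theta(d^{3/2}\sqrt{nT})$ |
| Streaming | $1-\beta=8L\sqrt{n/T}$ | $\tilde\Theta(d^{5/4}\sqrt{nT})$ |
| Drawn by the nodes, $T\ge\mathrm{poly}(n,d)$ | $1-\beta=8L\sqrt{n/T}$ | $\tilde O(d\sqrt{nT})$ |

For comparison, [SDGD20, Theorem 2] with sparsification certifies the rate alone at a budget of order $d(nT)^{3/4}$ coordinates per link, even on well-connected graphs.

Theorem 2 concerns the whole trajectory. It leaves open whether the law of the final model alone can be reproduced more cheaply.

## 4 Preliminaries

Unrolling (2) gives, for $t\ge a$,

$$\bar x^t=\bar x^a-\eta\beta^2S_{t-a}\bar v^{a-1}-\eta\sum_{j=a}^{t-1}S_{t-j+1}\,\bar g^j.\tag{5}$$

We have $m_k/2\le S_k\le m_k$ and $S_{k+k'}\le S_k+S_{k'}$. The weights in (5) decrease in $j$. By summation by parts, a sum with these weights has norm at most $m_{t-a+1}$ times the largest norm of an unweighted partial sum.

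The virtual sequence $u^t=\bar x^t-\alpha\beta^2\bar v^{t-1}$, used in [YJY19, SDGD20], satisfies $u^{t+1}=u^t-\alpha\bar g^t$.

**Fact 1** [JN08, Theorem 2.1]. *Let $\zeta_j$ be martingale differences in a Euclidean space with $\mathbb E[\exp(\|\zeta_j\|^2/s_j^2)\mid\text{past}]\le e$. Then $\|\sum_j\zeta_j\|\le C(1+r)(\sum_js_j^2)^{1/2}$ with probability at least $1-e^{-r^2/3}$.*

**Proposition 1.** *The reference process satisfies $\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le3\bar\sigma^2R$. It overflows with probability at most $\delta$, and*

$$\mathbb E\Big[\mathbf 1_{\text{no overflow}}\sum_qK\Gamma_q^2\Big]\le C\bar\sigma^2R.$$

**Proposition 2.** *Condition on the samples and on the history before a time interval $I$. Suppose the gradients are drawn at predictable points $z^t$, and let $\tilde z^t$ also be predictable. Let $2Jr\sqrt{n|I|}\le1$. Except with probability $\delta/T$, either $\|z^t-\tilde z^t\|>r$ for some $t\in I$, or*

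$$\Big|\sum_i\sum_{t\in I}\log\frac{p_i(g_i^t\mid\tilde z^t,\xi_i^t)}{p_i(g_i^t\mid z^t,\xi_i^t)}\Big|\le C\ell Jr\sqrt{n|I|}.$$

Both propositions are proved in Appendix A.

**Technical Challenges:** Rejection sampling needs a likelihood ratio. Here the ratio depends on $\bar x^t$ at every time, and no node knows these averages. We show that its logarithm has an absolutely summable dyadic expansion, so a constant number of random terms is enough.

The lower bound faces a different difficulty. A protocol need not reveal the trajectory to anyone, because it may hold the trajectory in additive shares. We therefore construct an objective whose gradient cannot be applied without locating the current iterate.

## 5 The Upper Bound: Proof of Theorem 1

### 5.1 Proof Outline

Let $\check{\mathbb P}$ be the law of the process in which every $g_i^t$ is drawn at $\check x^t=y^{t|t}$. By Assumption 3 with $\lambda=2$, moving a query point by $\theta$ changes one draw by at most $2J\theta$ in total variation. Hence $\check{\mathbb P}$ is within $3\delta$ of the reference law. Put

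$$X_q=\ell+K\Gamma_q^2/\bar\sigma^2.$$

The first lemma shows that the trigger controls the drift. The second bounds the audit terms, and the third analyzes one block.

**Lemma 1.** *With $\check{\mathbb P}$-probability at least $1-C\delta$, there is no overflow and the following bounds hold. For all $a<a'\le T$,*

$$\Big\|\sum_{t=a}^{a'-1}\big(\bar g^t-\nabla f(\bar x^t)\big)\Big\|\le C\bar\sigma\sqrt{\ell(a'-a)}.\tag{6}$$

*For every epoch $q$ and all iterations $t,t'\in[q-K,q+K)$,*

$$\|\nabla f(\bar x^t)\|+L\|\bar x^t-\bar x^{t'}\|\le C\bar\sigma\sqrt{X_q/K}.\tag{7}$$

**Lemma 2.** *With $\check{\mathbb P}$-probability at least $1-C\delta$, the following holds for every dyadic interval $I$ in every epoch $q$. If $2\le|I|\le\min\{H,\bar\sigma^2/\Gamma_q^2\}$, then $|A_I|\le\pi(|I|)$ and*

$$\ell J\sqrt{n|I|}\,\|\check x^t-y^{t|a}\|\le\pi(|I|)\qquad\text{for all }a\le t\text{ in }I.$$

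**Lemma 3.** *Fix the samples and the history before a block of length $h$. Let $P$ and $Q$ be the laws of its gradients when they are drawn at predictable points $z^t$ and $\tilde z^t$, respectively. Suppose $\log(dP/dQ)=\sum_jA_j$, with at most $2T$ terms, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. Propose from $Q$, and audit each $A_j$ with parameter $\pi_j$ as in Algorithm 1.*

*Let $\mathcal E$ be the event that $|A_j|\le\pi_j$ for all $j$ and $2J\sqrt{nh}\|z^t-\tilde z^t\|\le1$ for all $t$. Then every proposal is accepted with probability at least $e^{-2}$. The law of the accepted proposal is within $C\delta+C\sqrt{P(\mathcal E^c)}$ of $P$ in total variation.*

These lemmas imply the theorem as follows. Fix $t$ in a block $[a,a+h)$. Follow the dyadic intervals containing $t$, from the whole block down to $\{t\}$. The left endpoint changes exactly when we enter the right half of an interval $I$, and it then changes from $a_I$ to $b_I$. The terms therefore telescope:

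$$\sum_i\sum_{t=a}^{a+h-1}\log\frac{p_i(g_i^t\mid\check x^t,\xi_i^t)}{p_i(g_i^t\mid y^{t|a},\xi_i^t)}=\sum_IA_I.\tag{8}$$

If $h=1$, the proposal is already correct. Otherwise,

$$\sum_I\pi(|I|)\le\pi(h)\log_2h\le2\ell\,\pi(h)\le\tfrac12.\tag{9}$$

Apply Lemma 3 with $z^t=\check x^t$ and $\tilde z^t=y^{t|a}$. Couple the protocol with $\check{\mathbb P}$ block by block. The probability that they ever differ is at most the sum of the blockwise distances, averaged under $\check{\mathbb P}$. By Lemma 2 and Jensen's inequality, this sum is at most $CT\sqrt\delta$. The joint law of the samples and all gradients is thus within $\varepsilon/(ndT)^2$ of the reference law.

Epoch $q$ has at most $K/H+2K\Gamma_q^2/\bar\sigma^2$ blocks, and there are never more than $T$ blocks in total. By (4), Proposition 1 and the distance bound just proved, the expected number of blocks is $O(\ell^{5/2}T/H_*+R)$. Each block uses $O(1)$ proposals and audits in expectation. Each of these costs $O(d\ell)$ bits per edge and $O(h)$ local evaluations. This proves Theorem 1. ∎

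### 5.2 Proof of Lemma 1

Under the reference law, (6) follows from Fact 1 and a union bound, and overflow is controlled by Proposition 1. Both statements transfer to $\check{\mathbb P}$ at a cost of $3\delta$.

Let $q'=\max\{q-K,0\}$. Over $t\in[q',q+K)$, let $G$ be the maximum of $\|\nabla f(\bar x^t)\|$ and $D$ the maximum of $\|\bar x^t-\bar x^{q'}\|$. By (5), (6) and $\alpha LK\le1/8$,

$$LD\le\alpha L\|\bar v^{q'-1}\|+G/4+C\bar\sigma\sqrt{\ell/K}.$$

For $q>0$, the vector $(u^{q'}-u^q)/(\alpha K)$ is the mean of $\bar g^t$ over the previous epoch. So (6) and smoothness give

$$G\le\frac{\|u^q-u^{q'}\|}{\alpha K}+C\bar\sigma\sqrt{\ell/K}+2LD.$$

For $q=0$, we have $G\le\|\nabla f(0)\|+LD\le\Gamma_0+LD$. Rounding changes $\Gamma_q$ by at most $5\bar\sigma/K$. Combining these inequalities yields $G+LD\le C(\Gamma_q+\bar\sigma\sqrt{\ell/K})$, which gives (7). ∎

### 5.3 Proof of Lemma 2

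Let $k=|I|$. Since $X_qk/K\le\ell+1$, (7) bounds the gradients in this epoch by $C\bar\sigma\sqrt{\ell/k}$. Then (5) and (6) give

$$\|\check x^t-y^{t|a}\|\le r_k:=C\eta m_k\bar\sigma\sqrt{\ell k}.$$

Observe that $\ell Jr_k\sqrt{nk}=(C/C_1)\pi(k)$. For large $C_1$, this proves the second claim.

Now apply Proposition 2 twice on the right half of $I$, with $z^t=\check x^t$ and $r=r_k$. Take $\tilde z^t=y^{t|b_I}$ the first time and $\tilde z^t=y^{t|a_I}$ the second time. The difference of the two sums is $A_I$, so $|A_I|\le\pi(k)$ for large $C_1$. A union bound over the $O(T)$ dyadic intervals finishes the proof. ∎

### 5.4 Proof of Lemma 3

Let $Y_j$ be the clipped, computed value of $A_j/\pi_j$. By the Poisson generating function, the acceptance probability is

$$\prod_j\exp\big(\pi_j(Y_j-1)\big)\ge e^{-2}.$$

The accepted law is therefore proportional to $wQ$, where $w=\exp(\sum_j\pi_jY_j)\le e$. On $\mathcal E$, the function $w$ is within a factor $e^{\pm2\delta}$ of $dP/dQ$. Hence

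$$\|wQ-P\|_1\le C\delta+eQ(\mathcal E^c)+P(\mathcal E^c).$$

To bound $Q(\mathcal E^c)$, let $Q'$ draw at $\tilde z^t$ when $2J\sqrt{nh}\|z^t-\tilde z^t\|\le1$, and at $z^t$ otherwise. The measures $Q$ and $Q'$ agree on $\mathcal E$. Assumption 3 with $\lambda=2$ gives $\mathbb E_P(dQ'/dP)^2\le e$. By Cauchy–Schwarz,

$$Q(\mathcal E^c)=Q'(\mathcal E^c)\le\sqrt{eP(\mathcal E^c)}.$$

Normalizing $wQ$ at most doubles its $L^1$ distance from $P$. ∎

## 6 The Lower Bound: Proof of Theorem 2

In this section, $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly in the other parameters.

### 6.1 The Hard Instance

Let $h$ be the least positive integer with $\eta L\Lambda hm_h\ge\ell^2$. Rescaling $x$ and $f$ preserves $\eta L$, $\beta$ and $\Lambda$. We may therefore choose units in which

$$L=1,\qquad\bar s:=s/\sqrt n=\sqrt h/\ell.$$

The minimality of $h$, together with $\Lambda\ge100\ell^3$ and $\eta\le1/\ell$, gives

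$$h\le2\ell^2H_*,\qquad\eta hm_h\le1/\ell.\tag{10}$$

By (3), $\eta\ge8\alpha^2$ and $\alpha\ge1/T$. So the second inequality in (10) implies $h\le T/\sqrt\ell$.

**A random objective.** Let $D=e^{3\ell}$, $N=\lceil4D^2\rceil$ and $b=c_0/\sqrt\ell$, where $c_0$ is a small constant. Let $\omega\in\mathbb R^d$ have independent coordinates, each equal to a sum of $N$ random signs divided by $\sqrt N$. Indexing by the finitely many values of $\omega$, define

$$\phi(x)=\frac b{\sqrt d}\Big(\sqrt{\Pr(\omega)}\cos\langle\omega,x\rangle,\ \sqrt{\Pr(\omega)}\sin\langle\omega,x\rangle\Big)_\omega,\qquad\Phi(x)=\langle\gamma,\phi(x)\rangle,$$

where $\gamma$ is a standard Gaussian vector. The Jacobian $\phi'$ satisfies

$$\phi'(x)^\top\phi'(x')=-\frac{b^2}d\nabla^2\kappa(x-x'),\qquad\kappa(z)=\prod_{j=1}^d\cos^N(z_j/\sqrt N).$$

In particular, $\phi'(x)^\top\phi'(x)=(b^2/d)I$.

**The two sides.** Let the cut be $(\mathcal A,\mathcal B)$ with $|\mathcal B|\ge n/2$. Nodes in $\mathcal B$ have the deterministic loss $(n/|\mathcal B|)\Phi$. Nodes in $\mathcal A$ have the loss $\langle\xi,x\rangle$, with

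$$\xi\sim N\Big(0,\frac{n\sigma^2}{8d|\mathcal A|}I\Big).$$

Then $f=\Phi$, and in the reference process

$$\bar g^t=\bar\xi^t+o^t,\qquad o^t=\nabla\Phi(x^t)+\bar sZ^t.$$

Here $Z^t$ is standard Gaussian, and $\bar\xi^t=\frac1n\sum_{i\in\mathcal A}\xi_i^t$ has law $N(0,\varsigma^2I)$ with $\varsigma=\Lambda\bar s/\sqrt{8d}$.

Noise with law $N(0,vI)$ meets the tail condition with $\sigma_i^2=4dv$. So Assumption 2 holds, since $4ds^2+\sigma^2/2\le\sigma^2$. Also $\Delta\ge\alpha\bar\sigma^2\ge\Lambda\geq1$. The instance is thus admissible whenever $\Phi$ satisfies the bounds in Lemma 4(b) below.

By (5), the samples of $h$ consecutive iterations contribute a Gaussian displacement with coordinate variance $\tau^2=\varsigma^2\eta^2\sum_{j=2}^{h+1}S_j^2$. Our choice of $h$ gives

$$\tau\sqrt d\ge c\Lambda\bar s\,\eta\sqrt h\,m_h\ge c\ell.\tag{11}$$

### 6.2 Proof Outline

The updates of the reference process are correlated with $\nabla\Phi$ along the trajectory. We show that a protocol can create this correlation only near a short list of points that $\mathcal B$ can compute. But the trajectory is driven by the samples of $\mathcal A$. Learning such a list costs $\mathcal B$ about $d$ bits every $h$ iterations.

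**Lemma 4.** *(a) If $\|x-x'\|\le2D$, then $\|\phi'(x)^\top\phi'(x')\|\le16(b^2/d)e^{-\|x-x'\|^2/4}$.*

*(b) With probability $1-o(1)$, the vector $\gamma$ is* good *in the following sense. The quantities $|\Phi|$, $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ are at most $1/2$ everywhere, and for every $z$,*

$$\Pr_{w\sim N(0,(\ell/d)I)}\big[\|\nabla\Phi(z+w)\|\le b/2\big]\le1/\ell.$$

Divide time into $G=\lfloor T/(6h)\rfloor\ge T/(12h)$ *groups*, each consisting of six windows of length $h$. The second, fourth and sixth windows of a group are *tested*. For a tested window $I$, define

$$U_I=\frac1\nu\sum_{t\in I}\phi'(x^t)\,o^t,\qquad\nu=hb\,\ell^{-3/4}.$$

A *triple* $t_1<t_2<t_3$ takes one time from each tested window of a group. Set $\lambda=S_{t_3-t_1}/S_{t_2-t_1}\in[1,5]$. This choice cancels the momentum term in (5), so

$$(x^{t_3}-x^{t_1})-\lambda(x^{t_2}-x^{t_1})=\sum_{j=t_1}^{t_3-1}a_j\bar g^j\tag{12}$$

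for deterministic coefficients $a_j$. By (10), $\|a\|_1\le C\eta hm_h\le1$. Since $a_j=-\eta S_{t_3-j+1}$ for $j\ge t_2$, we also have $\varsigma\|a\|_2\ge\tau$.

**Lemma 5.** *For good $\gamma$, the reference run is* typical *with probability $1-o(1)$, meaning that:*

1. *All $x^t$, $\bar g^t$ and $o^t$ have norm at most $D/2$.*
2. *Every triple satisfies $\|\sum_ja_jo^j\|\le1+2\bar s\sqrt d\,\|a\|_2$.*
3. *All but at most $G/4$ tested windows satisfy $\|U_I\|\le1/2$ and $\langle U_I,\gamma\rangle\ge41$.*

The linear map (5) from $(\bar g^t)$ to the trajectory is invertible. Thus $o^t=\bar g^t-\bar\xi^t$ is determined by the samples and the trajectory, and typicality is also defined for the output of a protocol.

A *probe* is a tuple $(z_j,o_j)_{j\le h}$ of vectors of norm at most $D$ such that $U=\nu^{-1}\sum_j\phi'(z_j)o_j$ has norm at most $1$. We call the $z_j$ its points. Given a set $\mathcal S$ of values of $\gamma$, a probe is *biased* if

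$$\Pr[\langle U,\gamma\rangle\ge40\mid\gamma\in\mathcal S]\ge1/100.$$

**Lemma 6.** *Let $\Pr[\gamma\in\mathcal S]\ge e^{-p}$ for a positive integer $p\le e^{C\ell}$. There is a list of at most $ph$ points such that every biased probe has a point within distance $\rho=C'\sqrt\ell$ of the list.*

### 6.3 Proof of Lemma 4

(a) For $\|z\|\le\sqrt N$, differentiation gives $\nabla^2\kappa=\kappa\cdot(ww^\top-E)$. Here $w_j=\sqrt N\tan(z_j/\sqrt N)$, and $E$ is diagonal with entries $\sec^2(z_j/\sqrt N)$. We have $\|w\|\le2\|z\|$, $\|E\|\le4$ and $0\le\kappa(z)\le e^{-\|z\|^2/2}$. Hence

$$\|\nabla^2\kappa(z)\|\le4(1+\|z\|^2)e^{-\|z\|^2/2}\le16e^{-\|z\|^2/4}.$$

(b) The uniform bounds follow from the classical argument for random trigonometric polynomials [Kah85]. For a unit vector $v$ and $j\in\{0,1,2\}$, the derivative $\partial_v^j\Phi(x)$ is a centered Gaussian with variance at most $3b^2/d$. It is a trigonometric polynomial of degree at most $N$ in each coordinate of $x/\sqrt N$. By Bernstein's inequality for such polynomials, a grid of at most $(7Nd)^d=e^{O(d\ell)}$ points captures half of its supremum. Take a union bound over this grid and a $\frac14$-net of directions. All three quantities are then at most $Cb\sqrt\ell\le1/2$, with probability $1-o(1)$.

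For the last claim, choose a smooth function $\chi$ with values in $[0,1]$ and slope at most $16/b$. Let it equal $1$ on $[0,5b/8]$ and $0$ beyond $3b/4$. Put

$$\Psi_z(\gamma)=\mathbb E_w\,\chi(\|\nabla\Phi(z+w)\|).$$

Since $\nabla\Phi(x)\sim N(0,(b^2/d)I)$, we have $\mathbb E\Psi_z\le e^{-cd}$. The gradient of $\Psi_z$ has the form $\mathbb E_w\phi'(z+w)k(w)$, where $\|k(w)\|\le16/b$. For an independent copy $w'$, we have $\|w-w'\|^2\in[\ell,4\ell]$ except with probability $e^{-cd}$. Therefore (a) gives

$$\|\nabla\Psi_z\|^2\le\frac{256}{b^2}\,\mathbb E\|\phi'(z+w)^\top\phi'(z+w')\|\le\frac Cde^{-\ell/4}.$$

By Gaussian concentration, $\Pr[\Psi_z>1/\ell]\le\exp(-cde^{\ell/4}/\ell^2)$. This permits a union bound over a $(b/8)$-net of one period of $\Phi$, which has $e^{O(d\ell)}$ points. The bound on $\nabla^2\Phi$ extends the claim to all $z$. ∎

### 6.4 Proof of Lemma 5

Properties 1 and 2 follow from a union bound, because a standard Gaussian vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. For property 3, Markov's inequality reduces the claim to showing that a fixed tested window fails with probability $o(1)$.

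We first bound $\|U_I\|$. The martingale $\sum_{t\in I}\phi'(x^t)\bar sZ^t$ has second moment $h\bar s^2b^2=(hb/\ell)^2$. The sum $\sum_{t\in I}\phi'(x^t)\nabla\Phi(x^t)$ has norm at most $hb/\sqrt d$. Hence $\mathbb E\|U_I\|\le2\ell^{-1/4}=o(1)$.

Next fix $t\in I$ and apply (5) from time $t-h$. By (10), the terms involving $\nabla\Phi$ contribute a vector of norm at most $1/\ell$. Given the history before $t-h$, the rest of $x^t$ is Gaussian. Its covariance is at least $(\ell/d)I$ by (11). Goodness of $\gamma$ now gives

$$\Pr[\|\nabla\Phi(x^t)\|\le b/4]\le1/\ell.$$

Consequently $V=\sum_{t\in I}\|\nabla\Phi(x^t)\|^2$ is at least $hb^2/32$, except with probability $2/\ell$.

Write $\nu\langle U_I,\gamma\rangle=V+\bar sY$, where $Y=\sum_{t\in I}\langle\nabla\Phi(x^t),Z^t\rangle$. The variable $\exp\big(-Y/(2\bar s)-V/(8\bar s^2)\big)$ has mean one. Thus

$$\Pr\big[V\ge hb^2/32,\ \bar sY\le-V/2\big]\le\exp\Big(-\frac{hb^2}{256\bar s^2}\Big)=e^{-c\ell}.$$

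Outside these events, $\langle U_I,\gamma\rangle\ge b\ell^{3/4}/64=c_0\ell^{1/4}/64\ge41$. ∎

### 6.5 Proof of Lemma 6

Call two probes *separated* if their point sets are at distance more than $\rho$. By Lemma 4(a), the vectors of separated probes satisfy

$$|\langle U,U'\rangle|\le16\ell^{3/2}D^2e^{-\rho^2/4}\le1/p,$$

provided $C'$ is large enough.

Suppose there are $p$ pairwise separated biased probes, with vectors $U_1,\dots,U_p$. Their Gram matrix has norm at most $2$. So $\sum_j\langle U_j,\gamma\rangle^2\le2X$, where $X$ is the squared norm of the projection of $\gamma$ onto their span. Since $\mathbb Ee^{X/4}\le2^{p/2}$, Jensen's inequality gives

$$\mathbb E[X\mid\gamma\in\mathcal S]\le4\log(e^p2^{p/2})\le6p.$$

On the other hand, bias implies $\mathbb E[\sum_j\langle U_j,\gamma\rangle^2\mid\gamma\in\mathcal S]\ge16p$. This is a contradiction.

A maximal separated family of biased probes therefore has fewer than $p$ members. Its points form the required list. ∎

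### 6.6 Completing the Proof

Suppose that on every admissible instance at most $B$ bits cross the cut in expectation. Put $k=10B$. We may assume $k\le dT$. Draw $\gamma$ independently of the samples and run the protocol, using zero losses on $\mathcal B$ if $\gamma$ is not good. With probability at least $0.4-o(1)$, the output is typical and at most $k$ bits cross the cut.

**Transcripts.** Treat all of the protocol's randomness as public, and condition on it in the constructions below. The *transcript* lists the value, directed edge and slot of every bit that crosses the cut. There are at most $e^{4k\ell}$ transcripts with at most $k$ bits.

Inverting (5) on the outputs of each side gives $\bar g=g_{\mathcal A}+g_{\mathcal B}$. Let $W$ record the coordinates of $g_{\mathcal B}$ modulo $2D$, to precision $e^{-C\ell}$. Let $\Pi$ consist of the transcript and $W$. Then $W$ is determined by $\gamma$ and the transcript. When at most $k$ bits are sent, $\Pi$ has at most $e^{p/2}$ possible values, for an integer $p=\Theta(dT\ell)$.

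Each side acts only on its own input and the transcript. So the inputs that produce a given $\Pi$ form a product of a set of sample sequences and a set $\mathcal S_\Pi$ of values of $\gamma$. Given $\Pi$ and the samples, $\gamma$ is therefore a Gaussian conditioned on $\mathcal S_\Pi$. Among the $e^{p/2}$ values of $\Pi$, those with $\Pr[\gamma\in\mathcal S_\Pi]<e^{-p}$ have total probability at most $e^{-p/2}$. For every other value, let $\mathcal L_\Pi$ be the list from Lemma 6.

**The trajectory visits the list.** From $\Pi$ and its samples, side $\mathcal A$ can reconstruct a typical run to precision $e^{-C\ell}$, where we may take $C$ as large as we like. Both $\phi'$ and $\nabla\Phi$ are $1$-Lipschitz. Hence every window that satisfies the inequalities in property 3 yields a reconstructed probe with $\langle U,\gamma\rangle\ge40$.

The reconstructed probes are fixed given $\Pi$ and the samples. The expected number that are not biased but satisfy $\langle U,\gamma\rangle\ge40$ is thus at most $3G/100$. This number exceeds $G/4$ with probability at most $0.12$.

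Altogether, with probability at least $1/4$, at most $k$ bits are sent and at least $G/2$ groups have biased probes in all three tested windows. Each such group has a triple whose iterates are within $\rho+1$ of points $z_1,z_2,z_3\in\mathcal L_\Pi$. Put $z^*=(z_3-z_1)-\lambda(z_2-z_1)$. By (12) and property 2,

$$\Big\|\sum_ja_j\bar\xi^j-z^*\Big\|\le10(\rho+1)+1+2\bar s\sqrt d\,\|a\|_2\le\frac{\sqrt d}{10}\,\varsigma\|a\|_2.\tag{13}$$

The last step uses (11), $\rho=O(\sqrt\ell)$ and $2\bar s/\varsigma\le0.06$.

**Visiting a fixed list is unlikely.** A standard Gaussian vector lies in a given ball of radius $\sqrt d/10$ with probability at most $(e/100)^{d/2}\le e^{-d}$. For a fixed list, a given group therefore satisfies (13) for some triple and some list points with probability at most

$$h^3(ph)^3e^{-d}\le e^{-d/2}.$$

These events depend on disjoint sets of samples, so they are independent across groups.

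Finally, fix $\gamma$. The list is then determined by the transcript. A union bound over transcripts and sets of groups gives

$$\tfrac14\le e^{4k\ell}\,2^G\,e^{-dG/4}.$$

Hence $k\ge cdG/\ell$. By (10), $B\ge cdT/(\ell^3H_*)$. This proves Theorem 2. ∎

## 7 Nodes That Draw Their Own Samples: Proof of Theorem 3

The nodes will choose their samples so that shared randomness predicts the gradient noise. Almost all reads can then be replaced by scalar sums. We use the following central limit theorem.

**Fact 2** [Zha18, Theorem 1.1]. *Let $\zeta_1,\dots,\zeta_k\in\mathbb R^d$ be i.i.d. and centered, with covariance $\Sigma$ and norm at most $\sigma$. They can be coupled with a standard Gaussian vector $\psi$ so that*

$$\mathbb E\Big\|\sum_j\zeta_j-\sqrt k\,\Sigma^{1/2}\psi\Big\|^2\le25d\sigma^2(1+\log k)^2.$$

Let $\mu=c_1(n\Lambda\ell)^{-3}$, where the small constant $c_1$ is chosen last. The hypotheses give

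$$K\ge\mu^{-10},\qquad\eta L\le K^{-2},\qquad\pi(h)\le C\ell^{3/2}\Lambda h^2/K^2,\qquad K/H\le C\Lambda\ell^2.$$

Write $\zeta_i(x,\xi)=\nabla F_i(x,\xi)-\nabla f_i(x)$.

### 7.1 The Protocol

At the start of epoch $q$, read the state and put $\hat x=\check x^q$. Also compute an estimate $\hat g$ of $\nabla f(\hat x)$, to precision $L\theta$, by a sum along the tree.

The network maintains a base point $x^\circ$. It resets $x^\circ$ to $\hat x$ at $q=0$ and whenever $L\|\hat x-x^\circ\|>\mu^2\sigma$. At a reset, node $i$ broadcasts a matrix $V_i$. This is the square root of the covariance of $\zeta_i(x^\circ,\xi)$, rounded to Frobenius error $\sigma/K$.

Split the epoch into stretches of length $k$, a power of two of order $\sqrt K$. For each node and stretch, take a fresh shared Gaussian vector $\psi$. We write it as $\psi_i^t$ for $t$ in that stretch. The node draws the samples of the stretch conditionally on $\psi$, using the coupling of Fact 2 for $\zeta_i(x^\circ,\cdot)$. Given the earlier epochs, the samples are thus independent and have the correct laws. Define the prediction errors

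$$e_i^t=\zeta_i(\hat x,\xi_i^t)-V_i\psi_i^t/\sqrt k.$$

Node $i$ raises a flag if some partial sum of its errors in this epoch has norm above $\mu\sigma\sqrt K$.

If a flag is raised or $X_q>\Lambda\ell^2$, run this epoch as in Algorithm 1. Otherwise, let $h$ be the largest power of two not exceeding $cK/(\Lambda^2\ell^2X_q)$. Note that $h\ge cK/(2\Lambda^3\ell^4)$. In each block of length $h$, propose

$$g_i^t=\nabla F_i(\hat x,\xi_i^t)+sZ_i^t,$$

with fresh *shared* Gaussian vectors $Z_i^t$. Every node can compute the path $\hat y^t$ that starts from the state read at $q$ and applies (2) to

$$\hat g+\frac1n\sum_i\big(V_i\psi_i^t/\sqrt k+sZ_i^t\big).$$

The log-likelihood ratio of drawing at $\check x^t$ against drawing at $\hat x$ is $A_0+A_1+\sum_IA_I$. Here $A_0$ compares $\hat y^t$ with $\hat x$, the term $A_1$ compares $y^{t|a}$ with $\hat y^t$, and the $A_I$ are as in (8). Audit these terms with parameters $\pi_0=1/2$, $\pi_1=h/(4K)$ and $\pi(|I|)$.

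Auditing $A_0$ takes only a scalar sum. Within the epoch, the state is read only when one of the other terms is audited.

### 7.2 Correctness

We check the conditions of Lemma 3 under $\check{\mathbb P}$. If no flag is raised, then (5) and summation by parts give

$$\|\check x^t-\hat y^t\|\le C\theta+\frac{\mu\sigma}{L\sqrt K}.$$

By (7), we also have $\|\check x^t-\hat x\|\le C\bar\sigma\sqrt{X_q/K}/L$. Apply Proposition 2 with $z^t=\check x^t$, taking $\tilde z^t$ to be each of $\hat x$, $\hat y^t$ and $y^{t|a}$. Lemma 2 bounds the distance in the last case. Except with probability $C\delta$, all blocks satisfy

$$|A_0|\le C\ell\Lambda\sqrt{X_qh/K}\le\tfrac12,\qquad |A_1|\le C\pi(h)+C\ell\Lambda\mu\sqrt{nh/K}\le\frac h{4K}.$$

The same distance bound gives $2J\sqrt{nh}\,\|\check x^t-\hat x\|\le1$.

Lemma 2 covers the terms $A_I$, and (9) gives $\sum_I\pi(|I|)\le2\ell\pi(h)\le h/(4K)$. So the audit parameters sum to at most $1$. The coupling in Section 5.1 now applies, and it bounds the distance from the reference law by $\varepsilon/(ndT)^2$.

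### 7.3 Communication

An epoch that uses the shared proposals has $O(\Lambda^2\ell^2X_q)$ blocks. Each block costs $O(\ell)$ expected bits apart from reads. The expected number of reads in the whole epoch is $O(1)$, because each block contributes $O(h/K)$.

An epoch with $X_q>\Lambda\ell^2$ uses $O(X_q)$ reads in expectation.

To bound the probability of a flag, split $e_i^t$ into two parts:

$$\zeta_i(\hat x,\xi_i^t)-\zeta_i(x^\circ,\xi_i^t)\qquad\text{and}\qquad\zeta_i(x^\circ,\xi_i^t)-V_i\psi_i^t/\sqrt k.$$

The first parts are independent and centered, with norm at most $2\mu^2\sigma$. The sums of the second parts over complete stretches are independent and centered, with second moment at most $Cd\sigma^2\ell^2$. Apply Doob's inequality to both sequences, and use Fact 1 within a stretch. This gives

$$\mathbb E\max_t\Big\|\sum_{j=q}^te_i^j\Big\|^2\le C\sigma^2\Big(K\mu^4+\frac Kkd\ell^2+k\ell\Big)\le C\sigma^2K\mu^4.$$

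A flag is therefore raised with probability at most $Cn\mu^2$. Flags add $O(n\mu^2\Lambda\ell^2)=O(1)$ expected reads per epoch.

By (7), the number of resets is at most

$$1+C\mu^{-2}\sum_q\sqrt{X_q/K}\le1+C\mu^3\sum_qX_q.$$

Each reset costs $O(nd^2\ell)$ bits per edge.

Finally, Proposition 1 bounds the expectation of $\sum_qX_q$, absent overflow, by $C\ell R$. The exceptional events and the change of law add only $O(\ell)$ expected bits. Indeed, they have probability $O((ndT)^{-2})$, and the expected cost given any accepted run is $O(Tnd^2\ell)$. Since $d\le\Lambda^2$, the total is $O(\Lambda^2\ell^4R+nd^2\ell)$. This proves Theorem 3. ∎

## References

- [ABC+25] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869.
- [BBCR13] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 2013.
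- [BM15] M. Braverman, J. Mao. Simulating noisy channel interaction. *ITCS*, 2015.
- [BR05] A. Beskos, G. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- [CHWY24] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.
- [FTR23] I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.
- [GLHA23] X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does local SGD generalize better than SGD? *ICLR*, 2023.
- [HCYY22] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- [HLLD24] M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with exact error distribution for federated learning. *AISTATS*, 2024.
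- [JN08] A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
- [Kah85] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.
- [KAK26] N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.
- [KMN+17] N. Keskar, D. Mudigere, J. Nocedal, M. Smelyanskiy, P. Tang. On large-batch training for deep learning: generalization gap and sharp minima. *ICLR*, 2017.
- [KSJ19] A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- [LCOL24] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782.
- [LD21] Y. Lu, C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.
- [NW61] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.
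- [RG15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- [SDGD20] N. Singh, D. Data, J. George, S. Diggavi. SQuARM-SGD: communication-efficient momentum SGD for decentralized optimization. arXiv:2005.07041.
- [Tyu26] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
- [YJY19] H. Yu, R. Jin, S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. *ICML*, 2019.
- [Zha18] A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 2018.

## Appendix A: Omitted Details from Section 4

**Proof of Proposition 1.** The first claim is the usual virtual-sequence argument. Let $\Sigma=\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2$. Splitting $v^t$ into gradient and noise terms gives

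$$\mathbb E\|v^t\|^2\le\frac2{1-\beta}\Big(\sum_{j\le t}\beta^{t-j}\,\mathbb E\|\nabla f(x^j)\|^2+\bar\sigma^2\Big).\tag{14}$$

Smoothness and $\|u^t-x^t\|\le\alpha\|v^{t-1}\|$ give

$$\mathbb Ef(u^{t+1})\le\mathbb Ef(u^t)-\frac{\alpha(1-\alpha L)}2\mathbb E\|\nabla f(x^t)\|^2+\frac{\alpha^3L^2}2\mathbb E\|v^{t-1}\|^2+\frac{\alpha^2L\bar\sigma^2}2.$$

Summing over $t$ and using (3) and (14), we obtain

$$\Big(\frac12-\frac1{16}-\frac1{64}\Big)\Sigma\le\frac\Delta\alpha+\frac58\alpha LT\bar\sigma^2.$$

Hence $\Sigma\le3\bar\sigma^2R$.

Both $\|x^t\|$ and $\alpha\|v^t\|$ are at most $\alpha\sum_j\|\bar g^j\|$. This sum has second moment at most $4\alpha^2T^2R\bar\sigma^2$, so the overflow bound follows from Markov's inequality.

Absent overflow, for $q>0$,

$$\Gamma_q\le\Big\|\frac1K\sum_{t=q-K}^{q-1}\bar g^t\Big\|+\alpha L\|v^{q-K-1}\|+\frac{5\bar\sigma}K.$$

Square this inequality, multiply by $K$, take expectations and sum over $q$. The first and third terms contribute at most $C(\Sigma+\bar\sigma^2T/K)$. By (14), the second term contributes at most

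$$\frac{CK\alpha^2L^2}{1-\beta}\Big(\frac\Sigma{1-\beta^K}+\frac{\bar\sigma^2T}K\Big).$$

We have $K(1-\beta)\ge1/2$, $K\alpha^2L^2\le1-\beta$ and $T/K\le16\alpha LT$. So all three contributions are $O(\bar\sigma^2R)$. Finally, $K\Gamma_0^2\le\Delta/\alpha\le\bar\sigma^2R$. ∎

**Proof of Proposition 2.** Replace $\tilde z^t$ by $z^t$ whenever their distance exceeds $r$. Put $k=n|I|$ and $\lambda=1/(2Jr\sqrt k)\ge1$. Let $Y$ be one summand. Apply Assumption 3 with exponent $\lambda$, and then with exponent $1+\lambda\le2\lambda$ and the two points exchanged. This gives

$$\mathbb E[e^{\pm\lambda Y}\mid\text{past}]\le e^{4\lambda^2J^2r^2}=e^{1/k}.$$

The whole sum therefore has exponential moments at most $e$ at $\pm\lambda$. By Markov's inequality, its absolute value exceeds $\lambda^{-1}\log(2eT/\delta)$ with probability at most $\delta/T$. This threshold is at most $C\ell Jr\sqrt k$. ∎
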